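\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\hat\beta}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Gaming Undoes Confounding,\\ for an Exponentially Long Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly fits ordinary least squares to all the data she has seen, and agents modify their features in response to her latest model. The label noise may be correlated with the features, with the agents' costs, and with their actions. The learner never explores and uses no instruments. We show that she nevertheless approaches the causal model when the agents' ability to game is large. If agents can move their features on scale $B$ and the confounding has size $\rho$, her average welfare loss per agent over $K$ epochs, after a short burn-in, is
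\[
O\big(\log^2B+\min\{\rho\log K,\ \rho^2B\}\big).
\]
Her mean squared error in the causal coefficients is smaller by a factor of $B$. The second term is tight. A performatively stable model can lose order $\rho^2B$, with a bias that no amount of gaming reduces. Re-training avoids such an equilibrium for a number of epochs exponential in $\rho B$, and in general no longer.
\end{abstract}

\section{Introduction}

People respond to the rules that score them. A rule that rewards a proxy for success leads them to spend effort on the proxy, and that effort is wasted. A decision-maker who wants to reward real improvement therefore needs to know which features cause the outcome.

Bechavod, Ligett, Wu and Ziani~\cite{BLWZ} proposed that she might find out simply by re-training. When agents inflate a proxy, their labels do not follow, and the next regression gives the proxy less weight. Their theorems support this proposal under two conditions. First, the label noise has mean zero given the features, so a proxy can mislead only through collinearity. Second, the learner breaks ties by adding a large weight in an unexplored direction, which amounts to running an experiment.

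The first condition excludes the usual reason that a proxy misleads. Membership of a sailing club may predict loan repayment because both reflect wealth that the lender cannot see. Least squares is then biased, and there is no tie to break. Later work handles this case with deliberately varied rules and different estimators~\cite{SEA,HNSHW}. That leaves the original question open: under hidden confounding, does ordinary re-training find the causal features?

An analysis of equilibria suggests that it does not. If all applicants inflate the proxy by the same amount, it predicts as well as before. The biased regression is then the only fixed point of re-training, however strongly the applicants game (Example~\ref{ex:stable}).

We show that a learner who keeps her old data behaves very differently from this fixed point. She runs least squares with an intercept, with no regularization and no randomization. Agents have arbitrary smooth responses, and a parameter $B$ measures how far they can move. Our main result, Theorem~\ref{thm:main}, bounds her mean squared error over $K$ epochs by
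\[
O\!\left(\frac{\log^2B+\rho\log K}{B}\right),
\]
where $\rho$ is the size of the confounding. The bound holds for every true parameter and every form of bounded confounding.

Two mechanisms are responsible. First, re-training is unstable while any direction is poorly explored, and a volume argument shows that this instability forces every direction to be explored within $O(\log^2B)$ epochs (Theorem~\ref{thm:explore}). The weight of those early epochs then fades, so by themselves they protect the learner for only about $B$ epochs. The second mechanism comes from the agents' rationality: a model that fits the past and the present equally well cannot give much lower welfare than past models did. As a result, the confounding adds only $O(\rho)$ to the loss, on average, each time the data set doubles. Theorem~\ref{thm:lower} shows that this slow deterioration does occur.

The results have limits. We need smooth responses, which excludes the linear costs of~\cite{BLWZ}, and we need the features and the noise to have densities. Our constants depend on the dimension and the epoch size, and we do not optimize them. The guarantees concern time averages rather than the last model.

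\section{Related Work}

Strategic classification~\cite{HMPW} began by treating modifications as pure gaming. Kleinberg and Raghavan~\cite{KR} ask which rules induce real effort, and Miller, Milli and Hardt~\cite{MMH} show that finding such rules requires causal inference. G\'ois et al.~\cite{Gois} study the benefits of restricting a classifier to causal features.

The closest works are~\cite{BLWZ}, whose question and epoch-based dynamics we adopt, and~\cite{SEA,HNSHW}. Shavit, Edelman and Axelrod~\cite{SEA} recover causal parameters by choosing rules that induce informative shifts. Harris et al.~\cite{HNSHW} observe that least squares is inconsistent under confounding, and use the posted rules as instruments for agents with quadratic costs. Their estimator is consistent for a fixed ability to game, which least squares is not. It requires sufficiently varied rules, and a confounder that the agents' actions do not affect. We need neither. To our knowledge, no earlier result shows causal recovery by unmodified re-training under general confounding.

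Performative prediction~\cite{PZMH} studies the fixed points of re-training, and Hardt~\cite{Hardt} proves convergence under strong affine feedback. Economists have studied such fixed points for manipulable data~\cite{FK} and for misspecified learners~\cite{EP}. Our results concern the long period before a fixed point becomes relevant. It is known from anchor regression~\cite{RMBP} that strong exogenous shifts pull least squares towards the causal parameter. Here the shifts are produced by the learner's own estimates, and we must prove that they are rich enough.

Our learner is also a greedy bandit algorithm. Such algorithms can stop learning even without confounding~\cite{LR,SXZ}, and positive results for linear models typically assume diverse contexts~\cite{BBK,KMRWW}. In our model, the natural diversity of the agents yields only the bound of order $\rho^2B$.

Two of our arguments have precedents. Comparing volume expansion with the number of preimages follows the spirit of Ruelle's folding entropy~\cite{Ruelle} and of data-rate theorems in control~\cite{NE}. Tracking the average payoff of best responses is familiar from fictitious play~\cite{MS}.

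\section{Model}\label{sec:model}

Fix a dimension $d$ and a regularity bound $L\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_V^2=v^\top Vv$. Agent $t$ has a \emph{type} $(x_t,c_t)$, consisting of features $x_t\in[-1,1]^d$ and a cost function $c_t:\R^d\to\R\cup\{\infty\}$. Types are i.i.d.\ and hidden from the learner. Given $c_t$, the vector $x_t$ has a density bounded by $L$.

\paragraph{Agents' responses.} Let $B\ge2$. An agent can move his features by $B\Delta$ at cost $Bc(\Delta)$. Facing weights $\beta$, he maximizes his score minus his cost, and presents
\[
\bx(\beta)=x+B\Delta(\beta),\qquad \Delta(\beta)=\argmax_\Delta\ \{\beta^\top\Delta-c(\Delta)\}.
\]
We assume that the maximizer is unique and twice continuously differentiable in $\beta$, and that for all $\beta$,
\begin{equation}\label{eq:smooth}
|\Delta(0)|\le L,\qquad \|D\Delta(\beta)\|\le L,\qquad \|D^2\Delta(\beta)\|\le L,\qquad \E\,D\Delta(\beta)\succeq I/L .
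\end{equation}
The map $\Delta$ is the gradient of the convex conjugate of $c$, so $D\Delta$ is symmetric and positive semidefinite. The last condition says that the population responds in every direction, though a single agent need not. For example, quadratic effort costs with bounded conversion matrices $M$, as in~\cite{HNSHW}, give $\Delta(\beta)=MM^\top\beta$. The condition then reads $\E[MM^\top]\succeq I/L$.

\paragraph{Meaningful features and confounding.} The label is
\[
\by_t=\beta^{*\top}\bx_t+\varepsilon_t,\qquad |\beta^*|\le L .
\]
Following~\cite{BLWZ}, feature $i$ is \emph{meaningful} if $\beta^*(i)\ne0$. The term $\varepsilon_t$ is drawn afresh from a law on $[-L,L]$ with density at most $L$. \emph{This law may depend arbitrarily on the agent's type and modification.} We let $\rho\le L$ bound the absolute value of its mean. Thus $\rho=0$ means no confounding. When $\rho>0$, the model allows hidden common causes, features that are effects of the label, and gaming ability that is correlated with talent. Without modifications, $\beta^*$ is then not identifiable in general.

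\paragraph{Welfare.} Let $w(\beta)=\beta^{*\top}\bx(\beta)-Bc(\Delta(\beta))$. For every type, this is maximized at $\beta^*$. The \emph{welfare loss} of $\beta$ is $\ell(\beta)=\E[w(\beta^*)-w(\beta)]$. Up to an additive $2\rho$, it is the shortfall in expected label minus cost, relative to a planner who dictates every modification. With $u=\beta-\beta^*$, the envelope theorem gives $\ell(\beta)=B\int_0^1s\,u^\top\E[D\Delta(\beta^*+su)]u\,ds$. Hence
\begin{equation}\label{eq:quad}
\frac{B}{2L}|\beta-\beta^*|^2\le\ell(\beta)\le\frac{LB}{2}|\beta-\beta^*|^2 .
\end{equation}

\paragraph{Natural learner dynamics.} Agents arrive in epochs of a fixed size $n\ge16d(d+1)L^4$, and the learner follows Algorithm~\ref{alg}. She uses no knowledge of $B$, $\rho$, the costs or the horizon. Her least-squares problem almost surely has a unique solution.

\begin{algorithm}[ht]
Start from any fixed $\hb_0$ with $|\hb_0|\le L$\;
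\For{$k=1,2,\dots$}{
Post $\hb_{k-1}$ and record $(\bx_t,\by_t)$ for the next $n$ agents\;
Set $(\hat\alpha_k,\hb_k)=\argmin_{\alpha,\beta}\sum_{t\le nk}(\by_t-\alpha-\beta^\top\bx_t)^2$\;
}
\caption{Least-squares re-training on the full history}\label{alg}
\end{algorithm}

\paragraph{An example.} A model is \emph{performatively stable}~\cite{PZMH} if it is the least-squares fit to the population that responds to it. Gaming need not improve such a model.

\begin{example}\label{ex:stable}
Let $d=1$, $\beta^*=0$, $0<\rho\le1$ and $1\le a\le B$. Take independent $x,\nu,U$, with $x$ and $\nu$ uniform on $[-1,1]$ and a hidden trait $U$ uniform on $\{-1,1\}$. Set $c(\Delta)=\frac12(\Delta-aU/B)^2$ and $\varepsilon=\rho U+\nu$. The assumptions hold with $L=2$, and
\[
\bx(\beta)=x+aU+B\beta,\qquad \by=\rho U+\nu,\qquad \ell(\beta)=B\beta^2/2 .
\]
Whatever $\beta$ is posted, the population regression slope is $\gamma=\rho a/(a^2+1/3)$. This is the only stable slope. For $a=1$, it has bias $3\rho/4$ and welfare loss $9\rho^2B/32$.
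\end{example}

\section{Recovery and Welfare Guarantees under Confounding}

Throughout, $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $d$, $L$ and $n$. The values of $c$ and $C$ may change from line to line. For $\delta\in(0,1/2]$, put
\[
\Lambda=\log(B/\delta),\qquad K_0=\lceil C_0\Lambda^2\rceil,\qquad
\bar\ell_K=\frac1{K-K_0+1}\sum_{k=K_0}^K\ell(\hb_k),
\]
where $C_0$ is fixed in Appendix~\ref{app:prelim}.

\begin{theorem}[Re-training under confounding]\label{thm:main}
With probability at least $1-\delta$, simultaneously for all $K\ge K_0$,
\[
\bar\ell_K\le C\big(\Lambda^2+\min\{\rho\log K,\ \rho^2B\}\big),
\]
and consequently
\[
\frac1{K-K_0+1}\sum_{k=K_0}^K|\hb_k-\beta^*|^2\le C\,\frac{\Lambda^2+\rho\log K}{B}.
\]
\end{theorem}

A fixed error in the weights costs order $B$ per agent. Re-training pays only logarithmic terms, and its mean squared error tends to zero as $B\to\infty$ on every horizon $K=e^{o(B)}$. By convexity, the average of the posted models satisfies the same error bound. Thresholding that average identifies the meaningful features once their coefficients exceed twice the square root of the bound.

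The agents' rationality enters through the following inequality.

\begin{lemma}\label{lem:revealed}
For all $\beta,\beta'$, we have $\ell(\beta)-\ell(\beta')\le\E\big[(\beta-\beta^*)^\top(\bx(\beta)-\bx(\beta'))\big]$.
\end{lemma}
\begin{proof}
An agent facing $\beta$ could have presented $\bx(\beta')$. Therefore
\[
w(\beta)+(\beta-\beta^*)^\top\bx(\beta)\ge w(\beta')+(\beta-\beta^*)^\top\bx(\beta').
\]
Rearrange and take expectations.
\end{proof}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
The full proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:explore} below gives $\bar\ell_{2K_0}=O(\Lambda^2)$. For later $k$, apply Lemma~\ref{lem:revealed} with $\beta=\hb_k$ and average over the earlier models $\beta'$. This bounds $\ell(\hb_k)-\bar\ell_{k-1}$ by two errors of the current model: one on past agents, and one on the next agent. The first is of order $\rho$ because the model was fitted to the past. The second is of order $\rho$ on average, because a larger error increases the determinant of the design matrix. Epoch $k$ has weight about $1/k$ in the running average, and $\sum_{k\le K}\rho/k$ is about $\rho\log K$.
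\end{proof}

\section{Exploration without Tie-Breaking}

Lemma~\ref{lem:revealed} keeps a good learner from deteriorating quickly. It does not explain why she becomes good, and with infinitely large epochs she may not.

\begin{example}
In Example~\ref{ex:stable}, replace each epoch by the whole population and start from $\hb_0=\gamma$. Then $\hb_k=\gamma$ for all $k$, and the agents' behavior never changes.
\end{example}

With epochs of any fixed size, the agents amplify the sampling error enough to destroy every such trap. Let $\mu_k$ be the mean of $\bx_1,\dots,\bx_{nk}$. Let $\lambda_k$ be the least eigenvalue of $S_k=\sum_{t\le nk}(\bx_t-\mu_k)(\bx_t-\mu_k)^\top$. Natural variation alone guarantees only that $\lambda_k$ is of order $k$.

\begin{theorem}[Re-training explores every direction]\label{thm:explore}
With probability at least $1-\delta$, we have $\lambda_{K_0}\ge cB$.
\end{theorem}

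\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:explore}. The learner's state is her design matrix together with her model. If we fix the types and the prediction residuals, each epoch is a smooth map on states. This map typically multiplies volume by at least a constant times $1+B/\lambda_k$, and in a weighted sense it is boundedly many-to-one. The state after the first epoch has a polynomially bounded density, and later states lie in a region of polynomial volume. The total expansion is therefore limited, so $B/\lambda_k$ cannot stay large for long.
\end{proof}

\section{The Return of Confounding}

The second term in Theorem~\ref{thm:main} cannot be improved, even with one feature and quadratic costs.

\begin{theorem}[Lower bound]\label{thm:lower}
Take $\delta=1/4$ in the definition of $K_0$. Suppose $B\ge C$, $C/B\le\rho\le1$ and $K\ge B^C$. For a suitable $a$ in Example~\ref{ex:stable}, with probability at least $1/2$,
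\[
\max_{\sqrt K\le k\le K}\bar\ell_k\ge c\min\{\rho\log K,\ \rho^2B\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:lower}. In the example, the fitted slope is close to a decreasing function of the variance of the slopes posted so far. It can stay well below $\gamma$ only while that variance is replenished. We show that the variance is eventually replenished only by a steady drift towards $\gamma$.
\end{proof}

\begin{remark}
For fixed $\rho>0$ and large $B$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the earliest time at which the average loss can reach the equilibrium order $\rho^2B$. It is $\exp(\Theta(\rho B))$ epochs.
\end{remark}

\section{Conclusion}

Strong gaming lets ordinary re-training separate causes from proxies under hidden confounding, with no experiments. The effect cannot be seen from the fixed points of re-training. It relies on keeping old data, and it can wear off, though only at a logarithmic rate. It remains open whether the constants can be made polynomial in the dimension, and whether Theorem~\ref{thm:explore} extends to nonlinear models.

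\appendix

\section{Preliminaries}\label{app:prelim}

We prove the upper bounds with failure probability at most $7\delta$. Replacing $\delta$ by $\delta/7$ changes only the constants.

\subsection{Standard tools}

\begin{enumerate}
\item[(T1)] Let $Y_t\in[0,1]$ be adapted, with conditional means $m_t$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $N$:
\[
\sum_{t\le N}m_t\le2\sum_{t\le N}Y_t+2\log\frac1\delta,\qquad
\sum_{t\le N}Y_t\le2\sum_{t\le N}m_t+\log\frac1\delta .
\]
This is Ville's inequality for the supermartingales $\exp\sum(m_t/2-Y_t)$ and $\exp\sum(Y_t-2m_t)$.

\item[(T2)] \cite[Theorem 1]{APS}. Let $z_t$ be predictable vectors, let $\nu_t$ be conditionally centered and $R$-sub-Gaussian, and let $V\succ0$. Put $V'_N=V+\sum_{t\le N}z_tz_t^\top$. With probability at least $1-\delta$, for all $N$,
\[
\Big\|\sum_{t\le N}\nu_tz_t\Big\|^2_{(V'_N)^{-1}}\le R^2\log\frac{\det V'_N}{\delta^2\det V}.
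\]

\item[(T3)] \cite{BG}. If $p\ne0$ is a polynomial of degree at most $q$, $\mathcal K\subset\R^n$ is a convex body and $s>0$, then
$\vol\{r\in\mathcal K:|p(r)|\le s\sup_{\mathcal K}|p|\}\le4n\,s^{1/q}\vol\mathcal K$.

\item[(T4)] \cite[Section 2.1]{Muirhead}. For $N\ge d$, the map $X\mapsto S=X^\top X$ sends Lebesgue measure on $\R^{N\times d}$ to a constant multiple of $(\det S)^{(N-d-1)/2}\,dS$ on the positive definite matrices.
\end{enumerate}

\subsection{Least-squares identities}

To absorb the intercept, write $z(\beta)=(1,\bx(\beta))$ for a generic agent and $z_t=(1,\bx_t)$ for the observed agents. Put
\[
\theta_k=(\hat\alpha_k,\hb_k),\qquad e_k=\theta_k-(0,\beta^*),\qquad V_k=\sum_{t\le nk}z_tz_t^\top,\qquad \Lambda_k=\Lambda+\log k .
\]
Let $\Pi$ be the projection of $\R^{d+1}$ that sets the intercept coordinate to zero. For $V\succ0$, let $\lambda(V)=\min\{\|v\|_V^2:|\Pi v|=1\}$. Minimizing over the intercept shows that $\lambda(V_k)=\lambda_k$. Let $Z_k$ be the matrix whose rows are the $z_t^\top$ of epoch $k$. For $k\ge2$, let $r_k\in\R^n$ list the residuals $\by_t-\theta_{k-1}^\top z_t$ of that epoch.

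\begin{lemma}\label{lem:ls}
We have $\|e_k\|_{V_k}^2\le L^2nk$ for all $k$. For $k,K\ge2$,
\begin{gather}
V_k=V_{k-1}+Z_k^\top Z_k,\qquad\theta_k=\theta_{k-1}+V_k^{-1}Z_k^\top r_k,\label{eq:rec}\\
\sum_{k=2}^K\log(1+|r_k|^2)\le L^2nK+\log\frac{\det V_K}{\det V_1}.\label{eq:budget}
\end{gather}
\end{lemma}
\begin{proof}
The vector $(e_k^\top z_t)_{t\le nk}$ is an orthogonal projection of $(\varepsilon_t)_{t\le nk}$, which gives the first claim. Let $\mathrm{RSS}_k\le L^2nk$ be the minimal sum of squares after epoch $k$. The objective in epoch $k$, evaluated at $\theta_{k-1}+v$, is $\mathrm{RSS}_{k-1}+\|v\|^2_{V_{k-1}}+|r_k-Z_kv|^2$. Minimizing over $v$ gives~\eqref{eq:rec} and
\[
\mathrm{RSS}_k-\mathrm{RSS}_{k-1}=r_k^\top(I+Z_kV_{k-1}^{-1}Z_k^\top)^{-1}r_k\ge|r_k|^2/D_k,
\]
where $D_k=\det(I+Z_kV_{k-1}^{-1}Z_k^\top)=\det V_k/\det V_{k-1}\ge1$. Now sum the inequality $\log(1+|r_k|^2)\le\log D_k+|r_k|^2/D_k$.
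\end{proof}

\subsection{The first epoch and a priori bounds}

The state $(V_k,\theta_k)$ lies in $\Omega_k=\{(V,\theta):V\succ0,\ V_{00}=nk,\ \theta\in\R^{d+1}\}$. We give $\Omega_k$ the Lebesgue measure of its free coordinates.

\begin{lemma}\label{lem:first}
The state $(V_1,\theta_1)$ has a density at most $B^C$. With probability at least $1-\delta$, we have $V_1\succeq e^{-C\Lambda}I$.
\end{lemma}
\begin{proof}
The vectors $\bx_1,\dots,\bx_n$ have norm at most $CB$ and joint density at most $L^n$. An orthogonal change of variables turns them into $(\sqrt n\mu_1,X)$, with $X\in\R^{(n-1)\times d}$ and $S_1=X^\top X$. Since $n\ge d+2$, (T4) bounds the density of $(\mu_1,S_1)$ by $B^C$. The bijection $(\mu_1,S_1)\mapsto V_1$ has constant Jacobian.

Given the types, $e_1=V_1^{-1/2}O^\top(\varepsilon_1,\dots,\varepsilon_n)$, where $O=Z_1V_1^{-1/2}$ has orthonormal columns. The noise vector has bounded support and bounded density, so its image under $O^\top$ has density at most $C$. Thus $\theta_1$ has conditional density at most $C(\det V_1)^{1/2}\le B^C$.

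Each line parallel to $I$ meets $\{S:0\le\lambda_{\min}(S)\le s\}$ in a segment of length at most $Cs$. Since $\|S_1\|\le CB^2$, Fubini's theorem gives $\Pr[\lambda_1\le s]\le B^Cs$. The last claim follows from $\det V_1=n\det S_1\ge\lambda_1^d$ and $\|V_1\|\le CB^2$.
\end{proof}

Define $Q(v,\beta)=\E\min\{|v^\top z(\beta)|,1\}$, where the expectation is over a fresh agent.

\begin{lemma}\label{lem:apriori}
There are bounds $R_k=e^{C\Lambda_k}$ such that, with probability at least $1-3\delta$, we have $V_1\succeq e^{-C\Lambda}I$ and the following hold for all $k$.
\begin{enumerate}
\item[(a)] $|e_k|\le R_k$, and $|z(\hb_j)|\le R_k$ for every type and every $j\le k$. Also $\log(\det V_k/\det V_1)\le C\Lambda_k$.
\item[(b)] $\|e_k\|^2_{V_k}\le C(\Lambda_k+\rho^2k)$.
\item[(c)] $\sum_{j=1}^{k-1}Q(v,\hb_j)\le C(\sqrt k\,\|v\|_{V_k}+\Lambda_k)$ whenever $|v|\le2R_k$.
\item[(d)] $\lambda_k\ge\max\{ck,1\}$ whenever $k\ge C_1\Lambda$.
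\end{enumerate}
\end{lemma}
\begin{proof}
Condition on a first epoch satisfying the event of Lemma~\ref{lem:first}. Then (a) holds surely, by $\|e_k\|^2_{V_1}\le L^2nk$ and $|z(\beta)|\le CB(1+|\beta|)$.

For (b), note that $\|e_k\|_{V_k}=\|\sum_{t\le nk}\varepsilon_tz_t\|_{V_k^{-1}}$. The first epoch contributes at most $L\sqrt n$ to this norm. The conditional means of the later $\varepsilon_t$ contribute at most $\rho\sqrt{nk}$. Their centered parts contribute at most $C\sqrt{\Lambda_k}$, by (T2) with $V=V_1$.

For (c), take a net of the ball $|v|\le2R_k$ with mesh $1/(nkR_k)$. It has at most $e^{C\Lambda_k}$ points. Apply (T1) to $\min\{|v^\top z_t|,1\}$, $t>n$, with a union bound over the net and over $k$. Passing from a net point to a nearby $v$ changes each sum by at most $1$. Hence
\[
n\sum_{j=1}^{k-1}Q(v,\hb_j)\le2\sum_{t\le nk}|v^\top z_t|+C\Lambda_k,
\]
and Cauchy--Schwarz gives (c).

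For (d), let $u$ be a unit eigenvector of $S_k$ for $\lambda_k$, and let $v=(-u^\top\mu_k,u)$. Then $|v|\le2R_k$ and $\|v\|_{V_k}^2=\lambda_k$. For a fresh agent, $u^\top x$ has density at most $C$ given his cost. So $Q(v,\beta)\ge c$ for every $\beta$. Now (c) gives $c(k-1)\le C(\sqrt{k\lambda_k}+\Lambda_k)$, which implies (d) for large enough $C_1$.
\end{proof}

We fix $C_0=\max\{C_1,2\}$, so that (d) applies to every $k\ge K_0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the events of Lemma~\ref{lem:apriori} and Theorem~\ref{thm:explore}. The latter is proved in Appendix~\ref{app:explore} using only Appendix~\ref{app:prelim}. For $k\ge K_0$ we have $\lambda_k\ge c\max\{B,k\}$, so
\begin{equation}\label{eq:crude}
B|\hb_k-\beta^*|^2\le\frac{CB\,\|e_k\|_{V_k}^2}{\max\{B,k\}}\le C\min\{k,B\}.
\end{equation}
Inserting Lemma~\ref{lem:apriori}(b) in the middle expression and using~\eqref{eq:quad} gives $\ell(\hb_k)\le C(\Lambda+\rho^2B)$. It remains to prove $\bar\ell_K\le C(\Lambda^2+\rho\log K)$. For $K\le2K_0$, this follows from~\eqref{eq:quad} and~\eqref{eq:crude}.

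\paragraph{A recursion for the average loss.} Let $k>2K_0$ and $K_0\le j<k$. By~\eqref{eq:smooth} and~\eqref{eq:crude}, every type satisfies
\[
|e_k^\top(z(\hb_k)-z(\hb_j))|\le LB\,|\hb_k-\beta^*|\,|\hb_k-\hb_j|\le H_k:=C_2\min\{k,B\},
\]
where $C_2\ge1$. Define $q_k(\beta)=H_kQ(e_k/H_k,\beta)$, the mean of $\min\{|e_k^\top z(\beta)|,H_k\}$ over a fresh agent. If $|s-s'|\le H$, then $s-s'\le\min\{|s|,H\}+\min\{|s'|,H\}$. So Lemma~\ref{lem:revealed} gives
\[
\ell(\hb_k)-\ell(\hb_j)\le q_k(\hb_k)+q_k(\hb_j).
\]
Average over the $k-K_0\ge k/2$ values of $j$. Parts (c) and (b) of Lemma~\ref{lem:apriori}, with $v=e_k/H_k$, give
\[
\ell(\hb_k)-\bar\ell_{k-1}\le q_k(\hb_k)+C\Big(\rho+\sqrt{\Lambda_k/k}+H_k\Lambda_k/k\Big).
\]
We have $\bar\ell_k-\bar\ell_{k-1}=(\ell(\hb_k)-\bar\ell_{k-1})/(k-K_0+1)$. Also $\sum_k\sqrt{\Lambda_k}\,k^{-3/2}\le C\Lambda$, and splitting at $k=B$ shows that $\sum_kH_k\Lambda_k/k^2\le C\Lambda^2$. Summing over $k$ therefore yields
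\begin{equation}\label{eq:sum}
\bar\ell_K\le C(\Lambda^2+\rho\log K)+2\sum_{k\le K}\frac{q_k(\hb_k)}k .
\end{equation}

\paragraph{The error on the next agent.} Let $Y_k=\min\{|e_k^\top z_{nk+1}|,H_k\}/k\in[0,C_2]$. Its conditional mean after epoch $k$ is $q_k(\hb_k)/k$. By (T1), with probability at least $1-\delta$, the last sum in~\eqref{eq:sum} is at most $2\sum_{k\le K}Y_k+C\Lambda$ for all $K$.

Put $\chi_k=\min\{1,\|z_{nk+1}\|^2_{V_k^{-1}}\}$. Since $\det V_{k+1}\ge(1+\chi_k)\det V_k$, Lemma~\ref{lem:apriori}(a) gives
\begin{equation}\label{eq:elliptic}
\sum_{k\le K}\chi_k\le C\Lambda_K\qquad\text{for all }K.
\end{equation}
If $\chi_k=1$, we use $Y_k\le C_2\min\{1,B/k\}$. If $\chi_k<1$, then Cauchy--Schwarz and Lemma~\ref{lem:apriori}(b) give $Y_k\le C(\rho\sqrt k+\sqrt{\Lambda_k})\sqrt{\chi_k}/k$. In both cases, by the AM--GM inequality,
\[
Y_k\le C\Big(\frac\rho k+\rho\chi_k+\frac{\Lambda_k}{k^{3/2}}+\chi_k\min\{1,\sqrt{B/k}\}\Big).
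\]
By~\eqref{eq:elliptic}, the first three terms sum to at most $C(\rho\Lambda_K+\Lambda)$. For the fourth, apply~\eqref{eq:elliptic} to the range $k\le B$ and to each range $2^iB<k\le2^{i+1}B$. The total is at most $C\Lambda+C\sum_{i\ge0}2^{-i/2}(\Lambda+i)\le C\Lambda$.

Since $\rho\Lambda_K\le L\Lambda+\rho\log K$, inequality~\eqref{eq:sum} proves the welfare bound. The recovery bound follows from~\eqref{eq:quad}. \qed

\section{Proof of Theorem~\ref{thm:explore}}\label{app:explore}

Let $K=K_0$, so that $\Lambda_K\le C\Lambda$. Define
\[
g(V)=\log\frac{\det(V+B\Pi)}{\det V},\qquad g_k=g(V_k).
\]
Then $g_k\ge\log(1+B/\lambda_k)$, and $g_k$ is nonincreasing in $k$. It suffices to show that $\sum_{k=2}^Kg_k\le C\Lambda^2$, since this gives $g_K\le C$.

\subsection{One epoch as a map on states}

Fix the types of an epoch $k\ge2$ and a vector $r\in\R^n$. Index its agents by $t=1,\dots,n$. Let $z_t(\theta)$ be the augmented response of agent $t$ to $\theta$, which depends only on $\Pi\theta$. Define $F_{k,r}:\Omega_{k-1}\to\Omega_k$ by $(V,\theta)\mapsto(V',\theta')$, where
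\[
V'=V+\sum_tz_t(\theta)z_t(\theta)^\top,\qquad \theta'=f_{V'}(\theta):=\theta+V'^{-1}\sum_tr(t)z_t(\theta).
\]
By~\eqref{eq:rec}, the learner's state evolves by $F_{k,r_k}$. Set
\begin{gather*}
W=V'+B\Pi,\qquad A=W^{-1/2}\Big(V'+\sum_tr(t)Dz_t(\theta)\Big)W^{-1/2},\\
b=1+L\sum_t|r(t)|,\qquad \kappa=\max\{1,\lambda(V')^{-1/2}\},\qquad
\omega=\frac{e^{g(V')}\,|\det A|^{d+1}}{(4b^{d+2}\kappa)^d}.
\end{gather*}

\begin{lemma}[Volume inequality]\label{lem:volume}
For every measurable $h\ge0$, we have $\int_{\Omega_{k-1}}(h\circ F_{k,r})\,\omega\le\int_{\Omega_k}h$.
\end{lemma}
\begin{proof}
The map $F_{k,r}$ is the volume-preserving shear $(V,\theta)\mapsto(V',\theta)$, followed by $\theta\mapsto f_{V'}(\theta)$ at fixed $V'$. Its Jacobian is therefore $\det Df_{V'}(\theta)=e^{g(V')}\det A$.

We first show local injectivity. The matrix $Dz_t$ is $B\,D\Delta_t$ bordered by a zero row and column, and $W\succeq B\Pi$. So~\eqref{eq:smooth} gives $\|A\|\le b$. It also shows that, at fixed $V'$, the matrix $A$ is $b$-Lipschitz in $\Pi\theta$. The least singular value of $A$ is at least $|\det A|/b^d$. Suppose $\det A\ne0$, and put
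\[
s=\frac{|\det A|}{2b^{d+1}}\le\frac12 .
\]
On the convex set $\{\tilde\theta:|\Pi(\tilde\theta-\theta)|\le s\}$, the matrix $A(\tilde\theta)$ differs from $A(\theta)$ by at most half of that singular value. Hence the average of $Df_{V'}$ along any segment in this set is invertible, and $f_{V'}$ is injective there.

Now fix $(V',\theta')$. Consider its preimages $(V^i,\theta^i)$ with $\det A\ne0$, and their radii $s_i$. The $\theta^i$ are distinct, because $V'$ and $\theta^i$ determine $V^i$. Local injectivity gives $|\Pi(\theta^i-\theta^j)|>\max\{s_i,s_j\}$ for $i\ne j$. So the $d$-dimensional balls of radius $s_i/2$ around the $\Pi\theta^i$ are disjoint.

Since $V'\succeq\sum_tz_t(\theta^i)z_t(\theta^i)^\top$, we have $\|\theta'-\theta^i\|_{V'}\le|r|$. All these balls therefore lie within distance $\kappa|r|+1\le b\kappa$ of $\Pi\theta'$. Comparing volumes,
\[
\sum_i\Big(\frac{s_i}{2b\kappa}\Big)^d\le1 .
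\]
The weight $\omega$ is the absolute Jacobian times $(s/(2b\kappa))^d$. The area formula, which is change of variables with multiplicity, completes the proof.
\end{proof}

Write $A_k,b_k,\kappa_k,\omega_k$ for the values along the learner's trajectory. On the event of Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:small}
\sum_{k=2}^K\log(1+|r_k|)\le C\Lambda^2,\quad \sum_{k=2}^K\log b_k\le C\Lambda^2,\quad \sum_{k=2}^K\log\kappa_k\le C\Lambda^2,\quad g_2\le C\Lambda .
\end{equation}
The first two bounds follow from~\eqref{eq:budget}. The last two use $V_1\succeq e^{-C\Lambda}I$ and the fact that $\kappa_k=1$ for $k\ge C_1\Lambda$.

\subsection{Upper bound on the total expansion}

Condition on the types of all agents after the first epoch. Given the past, $r_k$ is a translate of the noise vector of epoch $k$, so it has density at most $L^n$. By Lemma~\ref{lem:first}, the joint density of $(V_1,\theta_1,r_2,\dots,r_K)$ is at most $B^CL^{nK}$.

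On the event of Lemma~\ref{lem:apriori}, the final state lies in a fixed set $\mathcal B\subset\Omega_K$ of volume at most $e^{C\Lambda}$. For fixed $r_2,\dots,r_K$, integrate over $(V_1,\theta_1)$ by applying Lemma~\ref{lem:volume} once for each epoch. Then integrate over the $r_k$. This gives
\[
\E\Big[\mathbf 1_{\mathcal B}(V_K,\theta_K)\prod_{k=2}^K\frac{\omega_k}{(1+|r_k|)^{n+1}}\Big]
\le B^CL^{nK}\vol(\mathcal B)\Big(\int_{\R^n}\frac{dr}{(1+|r|)^{n+1}}\Big)^{K-1}\le e^{C\Lambda^2}.
\]
By Markov's inequality and~\eqref{eq:small}, outside a further event of probability $\delta$,
\begin{equation}\label{eq:upper}
\sum_{k=2}^K\log\omega_k\le C\Lambda^2 .
\end{equation}

\subsection{Lower bound on the total expansion}

Given the types and the past, $V_k$ is determined. So $\det A_k=p_k(r_k)$ for a determined polynomial $p_k$ of degree at most $d+1$. Let $\|p_k\|=\sup_{|r|\le1}|p_k(r)|$. Then
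\begin{equation}\label{eq:pzero}
\|p_k\|\ge p_k(0)=e^{-g_k}.
\end{equation}

\paragraph{The determinant is rarely small.} Let $\psi_k(r)=(\|p_k\|/|p_k(r)|)^{1/(2d+2)}$. By (T3), for $R\ge1$, the fraction of the ball $|r|\le R$ on which $\psi_k>s$ is at most $4n/s^2$. Hence $\int_{|r|\le R}\psi_k\le CR^n$. Summing over dyadic shells gives $\int\psi_k(r)(1+|r|)^{-n-1}dr\le C$.

Since $r_k$ has conditional density at most $L^n$, it follows that
\[
\E\prod_{k=2}^K\psi_k(r_k)(1+|r_k|)^{-n-1}\le C^K .
\]
By Markov's inequality and~\eqref{eq:small}, outside a further event of probability $\delta$,
\begin{equation}\label{eq:det}
\sum_{k=2}^K\log|\det A_k|\ge\sum_{k=2}^K\log\|p_k\|-C\Lambda^2 .
\end{equation}

\paragraph{Most epochs respond in every direction.} We no longer condition on the types. Call epoch $k$ \emph{good} if the average of $D\Delta_t(\hb_{k-1})$ over its agents is at least $I/(2L)$, and \emph{bad} otherwise. In a good epoch, the choice $r=(1/n,\dots,1/n)$ gives $A\succeq I/(2L)$. So $\|p_k\|\ge(2L)^{-d-1}$.

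By Chebyshev's inequality in the Frobenius norm, an epoch is bad with conditional probability at most $4dL^4/n\le1/(4(d+1))$. By (T1), outside a further event of probability $\delta$, the number of bad epochs among $2,\dots,k$ is at most $(k-1)/(2(d+1))+\Lambda$ for every $k$. The $g_k$ are nonnegative and nonincreasing, so summation by parts gives
\begin{equation}\label{eq:bad}
\sum_{\substack{2\le k\le K\\ k\text{ bad}}}g_k\le\frac1{2(d+1)}\sum_{k=2}^Kg_k+\Lambda g_2 .
\end{equation}

\paragraph{Conclusion.} Combine the definition of $\omega_k$ with~\eqref{eq:small}, \eqref{eq:pzero}, \eqref{eq:det} and~\eqref{eq:bad}:
\[
\sum_{k=2}^K\log\omega_k\ \ge\ \sum_{k=2}^Kg_k-(d+1)\sum_{\substack{2\le k\le K\\ k\text{ bad}}}g_k-C\Lambda^2\ \ge\ \frac12\sum_{k=2}^Kg_k-C\Lambda^2 .
\]
Together with~\eqref{eq:upper}, this gives $\sum_{k=2}^Kg_k\le C\Lambda^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

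In Example~\ref{ex:stable}, take $a^2=\max\{1,20\rho B/\log K\}$. Define
\[
\sigma^2=\frac{a^2+1/3}{B^2},\qquad M=\frac\gamma\sigma,\qquad
G(v)=\frac{\rho a}{a^2+1/3+B^2v}=\frac{\gamma\sigma^2}{\sigma^2+v}.
\]
Put $M_0=\rho B/a^2=\min\{\rho B,(\log K)/20\}$. Since $a\ge1$, we have $M_0/2\le M\le M_0$ and $B\gamma^2\ge\rho M_0/2$. The hypotheses let us assume that $M$ exceeds any given constant. The numbers $\gamma,\sigma,M$ and their reciprocals are bounded by fixed powers of $B$, and $K$ exceeds any given power of $B$.

\paragraph{Reduction to a differential equation.} For real $t>0$, let $\beta(t)=\hb_{\lceil t\rceil-1}$. Let $m(t)$ and $v(t)$ be the mean and variance of $\beta(\cdot)$ over $(0,t]$. With a dot denoting the derivative in $\log t$, we have, away from the integers,
\[
\dot m=\beta-m,\qquad\dot v=(\beta-m)^2-v .
\]

By Lemma~\ref{lem:ls} and parts (a) and (d) of Lemma~\ref{lem:apriori}, with probability at least $3/4$ all slopes satisfy $|\hb_k|\le B^C$. Apply Azuma's inequality to the empirical moments, stopping if this bound fails. Outside a further event of probability $1/K$, for every $k\le K$, the empirical variance of $\bx$ is $a^2+1/3+B^2v(k)$ and its empirical covariance with $\by$ is $\rho a$, each up to an error $B^C\sqrt{(\log K)/k}$. Within epoch $k$, the value of $v$ changes by at most $B^C/k$. Hence
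\[
|\beta(t)-G(v(t))|\le\eta:=K^{-1/10}\qquad\text{for }K^{1/4}\le t\le K .
\]
On this range, $\beta(t)\in[-\eta,\gamma+\eta]$. For $t\ge K^{1/3}$, the slopes before $K^{1/4}$ have weight at most $K^{-1/12}$. So $v(t)\le\gamma^2$, and thus $\beta(t)\ge\gamma/(1+M^2)-\eta$. In the same way, $m(t)\ge\gamma/(2M^2)=\sigma/(2M)$ for $\sqrt K\le t\le K$.

\paragraph{The mean slope reaches $\gamma/4$.} Suppose instead that $m\le\gamma/4$ throughout $[\sqrt K,K]$. Put
\[
\xi=G(v)-m,\qquad h(m)=\min\{m,\sigma\}/8 .
\]
Then $|\dot m-\xi|\le\eta\le h(m)/10$. If $|\xi|\le\sigma/3$, then $G(v)\le\gamma/2$, so $v\ge\sigma^2$ and $(\beta-m)^2\le v/4$. Therefore
\begin{equation}\label{eq:strip}
|\xi|\le\sigma/3\quad\Longrightarrow\quad v\ge\sigma^2,\qquad\dot v\le-\tfrac34v,\qquad\dot G\ge\tfrac38G .
\end{equation}
Starting at $t=\sqrt K$, the trajectory passes through at most three phases, in the following order. Durations are measured in $\log t$.
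\begin{enumerate}
\item While $\xi<-\sigma/4$, we have $\dot m\le-\sigma/8$. Since $0<m\le\gamma/4$, this lasts at most $2M$. Near $\xi=-\sigma/4$ we have $\dot G>0>\dot m$, so $\xi$ cannot cross this level downwards.
\item While $-\sigma/4\le\xi<h(m)$, the variance decays as in~\eqref{eq:strip} and stays in $[\sigma^2,\gamma^2]$. This lasts at most $3\log M$.
\item Near $\xi=h(m)$ we have $\dot G\ge3m/8$ and $0<\dot m\le m/4$. The derivative of $m+h(m)$ is thus at most $9m/32<\dot G$. So $\xi\ge h(m)$ persists once it holds, and then $\dot m\ge\min\{m,\sigma\}/16$. Within time $16\log(2M)+4M$, the mean exceeds $\gamma/4$.
\end{enumerate}
For large $M$, the total duration is at most $7M\le\frac7{20}\log K$. The window has length $\frac12\log K$, a contradiction.

Hence $m(t)>\gamma/4$ for some $t\in[\sqrt K,K]$. For $k=\lceil t\rceil$, the average of $\hb_{K_0},\dots,\hb_k$ differs from $m(t)$ by at most $B^C/\sqrt K$, so it is at least $\gamma/5$. By convexity,
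\[
\bar\ell_k\ge\frac{B\gamma^2}{50}\ge\frac{\rho M_0}{100}\ge c\min\{\rho\log K,\ \rho^2B\}.
\]
This holds with probability at least $3/4-1/K\ge1/2$. \qed

\end{document}
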